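\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{fact}[equation]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\area}{\mathsf{area}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Straight Orbits and Generalized Parametric Paths:\\ A Dichotomy for All Groups of Affine Maps}
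\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized path problem, the edges of a directed acyclic graph carry affine maps of $\R^k$, which are composed along a path. Gajjar, Varma, Chatterjee and Radhakrishnan showed that for $k=1$, a table of quasi-polynomially many paths contains an optimum for every initial parameter, and that for $k=2$ the problem is $\NP$-hard. We ask which groups of affine maps behave like the scalar case, and answer this for every group in every fixed dimension.

Call a group \emph{straight} if, for some $r\geq 1$, the points $x$, $g^r(x)$, $g^{2r}(x)$ are collinear for all $g$ and $x$. Over a fixed straight group, tables have quasi-polynomial size and rational instances can be solved in quasi-polynomial time. Over every other group, tables can be exponential; if that group is defined by polynomial equations over $\Q$, the problem is also $\NP$-hard.

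The straight groups include the Heisenberg groups, for which the problem is to find a path of largest signed area. For fixed odd $k\geq 5$, their worst-case table size on graphs with $n$ edges lies between $2^{\Omega((\log n)^{(k-3)/2})}$ and $2^{O((\log n)^k)}$. Thus, in contrast to additive weights, the power of $\log n$ has to grow with the dimension.
\end{abstract}

\section{Introduction}

In many routing and planning problems, traversing an edge changes a state, such as the time of day or the contents of a portfolio, and a path is judged by the state in which it ends. Gajjar, Varma, Chatterjee and Radhakrishnan \cite{GVCR21} formalized this as the Generalized Path Problem. We study their problem when the changes of state are drawn from a prescribed group.

\begin{definition}
Let $\Gamma$ be a group of invertible affine maps of $\R^k$. An \emph{instance over $\Gamma$} is a triple $(G,W,L)$. Here $G$ is a directed acyclic graph, possibly with parallel edges, with a source $s$ and a target $t$; $W$ assigns a weight $w_e\in\Gamma$ to each edge $e$; and $L\in\R^k$. For an $s$-$t$ path $P=(e_1,\ldots,e_r)$ and an initial parameter $x_0\in\R^k$, let
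\[
\cost(P)(x_0)=L\cdot w_{e_r}(\cdots w_{e_1}(x_0)\cdots).
\]
\end{definition}

\begin{problem}[GPP over $\Gamma$]
\emph{Input:} An instance over $\Gamma$ and a point $x_0$, all rational.\\
\emph{Output:} An optimal path, that is, one maximizing $\cost(P)(x_0)$.
\end{problem}

\begin{problem}[GPP with preprocessing (PGPP) over $\Gamma$]
\emph{Input:} An instance over $\Gamma$.\\
\emph{Output:} A \emph{table}, that is, a set of paths containing an optimal path for every $x_0\in\R^k$.
\end{problem}

Let $T_\Gamma(n)$ be the least number such that every instance over $\Gamma$ with at most $n$ edges has a table of that size. For $k=1$, it is shown in \cite{GVCR21} that GPP is easy and $T_\Gamma(n)\leq n^{O(\log n)}$. For $k=2$, the same paper proves $\NP$-hardness using the maps $(x_1,x_2)\mapsto(ax_1,x_2/a)$.

The number of parameters cannot be what separates these cases, because additive parametric shortest paths have quasi-polynomial tables for any fixed number of parameters \cite{BFP22}. So for which groups is $T_\Gamma$ quasi-polynomial? The maps in the hardness proof move points along hyperbolas. We show that curved orbits are the only obstruction.

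\begin{definition}
The group $\Gamma$ is \emph{straight} if there is an integer $r\geq 1$ such that $x$, $g^r(x)$ and $g^{2r}(x)$ are collinear for all $g\in\Gamma$ and $x\in\R^k$.
\end{definition}

This condition looks at one element at a time, so it is not evident that it says anything about long products of non-commuting elements. The main test case is the \emph{Heisenberg group} $H_k$, for odd $k\geq3$. With $\Omega$ the standard symplectic form on $\R^{k-1}$, it consists of the maps
\begin{equation}\label{eq:heis}
(y,z)\mapsto\bigl(y+u,\ z+\Omega(y,u)+\zeta\bigr),\qquad u\in\R^{k-1},\ \zeta\in\R.
\end{equation}
It is straight because $\Omega(u,u)=0$. Yet the last coordinate at the end of a path contains the term $\sum_{i<j}\Omega(u_i,u_j)$, in which every two edges of the path interact.

The classical upper bounds split a path in the middle. They rely on the second half seeing the same parameter as the first half, or a monotone function of a single parameter. Over $H_k$, it sees the image of the parameter under a discontinuous piecewise affine map, which may cut a region into many pieces and rearrange them. Our main tool (Theorem~\ref{thm:mono}) bounds families of paths whose parameters change from vertex to vertex, subject only to a monotonicity inequality.

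\paragraph{Our Contributions.}
Unless stated otherwise, $\Gamma$ is fixed and implied constants may depend on it. Logarithms are to base $2$.
\begin{enumerate}
\item If $\Gamma$ is straight, then $T_\Gamma(n)\leq2^{(\log n)^{O(1)}}$, and GPP over $\Gamma$ has a quasi-polynomial time algorithm (see Sections~\ref{sec:structure} to~\ref{sec:upper}).
\item If $\Gamma$ is not straight, then $T_\Gamma(n)=2^{\Theta(n)}$. If moreover $\Gamma$ is the group of real points of an algebraic group defined over $\Q$, then GPP over $\Gamma$ is $\NP$-hard (see Section~\ref{sec:curved}).
\item For fixed odd $k\geq5$, we have $2^{\Omega((\log n)^{(k-3)/2})}\leq T_{H_k}(n)\leq2^{O((\log n)^k)}$. If $k$ may grow as $O(\log n)$, then GPP over $H_k$ is $\NP$-hard (see Section~\ref{sec:hanoi}).
\end{enumerate}

\section{Applications and Related Works}

\subsection{Parametric and Time-Dependent Shortest Paths}

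Additive weights with $d$ parameters correspond to the straight group of maps $(y,z)\mapsto(y,z+u\cdot y+\zeta)$, where $y\in\R^d$. For $d=1$, the worst-case table size is $n^{\Theta(\log n)}$ \cite{G80,C83}. Gajjar and Radhakrishnan \cite{GR19} gave a quasi-polynomial bound for $d=2$, and Barth, Funke and Proissl \cite{BFP22} proved the bound $n^{O(\log^dn)}$ for fixed $d$. Chillara, Gajjar and Raja \cite{CGR26} improved this to $n^{O(d\log n)}$. Our third result shows that such an improvement is impossible for straight groups in general.

For composed scalar weights, the bound $n^{O(\log n)}$ is due to Foschini, Hershberger and Suri \cite{FHS14} when the weights are increasing, and to \cite{GVCR21} without that assumption.

\paragraph{Example: Travel Times under Uncertain Conditions.}
Suppose that leaving along an edge at time $z$ means arriving at time $az+u\cdot y+\zeta$, where $a\neq0$ and $y\in\R^d$ describes conditions such as weather and load. These maps fix $y$, so they form a straight group. For fixed $d$, quasi-polynomially many routes therefore suffice for all departure times and all conditions together.

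\subsection{Matrix Products and Quadratic Objectives}

Wu and He \cite{WH20} optimize over products of a finite set of matrices by maintaining the convex hull of the reachable states, and give sufficient conditions for this hull to have few vertices. Our algorithm is the same dynamic program. The new part is the bound on the number of vertices, for weights that vary freely within a group.

\paragraph{Example: Paths of Largest Signed Area.}
Label each edge with a vector in the plane. A path then traces a polygonal line, which we close by a chord. Its signed area is $\frac12\sum_{i<j}\det(u_i,u_j)$. Maximizing this area plus an additive reward is GPP over $H_3$, so it can be done exactly in quasi-polynomial time, even with coordinates written in binary. If $\det(u_i,u_j)$ is replaced by just one of its two monomials, the problem contains the $\NP$-hard half-product problem \cite{BB98}. The two groups involved are isomorphic, but the second has parabolic orbits. So the dichotomy depends on the action of the group.

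\section{Structure of Straight Groups}\label{sec:structure}

This section describes straight groups in terms of algebras. We use row vectors, and identify the map $x\mapsto xA+b$ with the matrix $\left(\begin{smallmatrix}A&0\\b&1\end{smallmatrix}\right)$. The identity matrix is written $1$. Let $g(P)$ be the product of the weights on a path $P$, from left to right. With $\hat x=(x,1)$ and $\hat L=(L,0)^{\mathrm T}$, we have
\[
\cost(P)(x_0)=\hat x_0\,g(P)\,\hat L .
\]
Let $\Pi$ be the convex hull of the matrices $g(P)$ over all $s$-$t$ paths $P$. Choosing one path for each vertex of $\Pi$ gives a table.

\begin{fact}\label{fact:cyclic}
Let $F$ be a square matrix, and let $\R[F]$ be the algebra of polynomials in $F$. For all row vectors $x$ outside a proper algebraic cone, the map $X\mapsto xX$ is injective on $\R[F]$. The same holds for column vectors.
\end{fact}

This restates the existence of a vector whose annihilator is the minimal polynomial of $F$. It shows that $\Gamma$ is straight if and only if, for some $r\geq 1$,
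\begin{equation}\label{eq:dep}
g^r-1\ \text{ and }\ (g^r-1)^2\ \text{ are linearly dependent for all } g\in\Gamma.
\end{equation}

\begin{definition}
A finite-dimensional real associative algebra $\fa$ (no unit is required) is \emph{straight} if every $X\in\fa$ satisfies $X^2=\lambda(X)X$ for a real number $\lambda(X)$; we set $\lambda(0)=0$. Adjoin a unit $1$, and put
\[
\chi(1+X)=1+\lambda(X),\qquad \Gamma(\fa)=\{1+X: X\in\fa,\ \chi(1+X)>0\}.
\]
\end{definition}

\begin{lemma}\label{lem:types}
Every straight algebra $\fa$ has one of the following two types.
\begin{enumerate}
\item[(N)] $\lambda=0$ and $\fa^3=0$.
\item[(E)] $\fa=\R E\oplus\fb\oplus\fc$, where $E^2=E$, $EB=B$ and $CE=C$ for $B\in\fb$ and $C\in\fc$, and all other products of the summands vanish. Here $\lambda(X)$ is the coefficient of $E$ in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda=0$, then $XY=-YX$ for all $X,Y$. Thus $XYZ=-(YZ)X=YXZ=-XYZ$, so $\fa^3=0$.

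Otherwise, scaling gives a non-zero idempotent $E$. We use the Peirce decomposition of $\fa$ into $E\fa E$, $\fb=E\fa(1-E)$, $\fc=(1-E)\fa E$ and $(1-E)\fa(1-E)$. If $X\neq0$ lies in the last summand, then $(E+\tau X)^2=E+\tau^2\lambda(X)X$. Straightness forces $\tau^2\lambda(X)=\tau$ for all $\tau$, which is impossible. So the last summand is zero, and $\fc\fb=0$. If $X\in E\fa E$ is independent of $E$, then $(X+\tau E)^2=(\lambda(X)+2\tau)X+\tau^2E$. This forces $\tau(\lambda(X)+2\tau)=\tau^2$ for all $\tau$, which is also impossible. So $E\fa E=\R E$. Finally, $BC$ is a multiple of $E$ with square $B(CB)C=0$, so $\fb\fc=0$. The remaining assertions follow directly from the decomposition.
\end{proof}

In both types, $\lambda$ is linear and multiplicative. Hence $\chi$ is multiplicative, and $\Gamma(\fa)$ is a group with
\begin{equation}\label{eq:inverse}
(1+X)^{-1}=1-\frac{X}{\chi(1+X)}.
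\end{equation}

Condition \eqref{eq:dep} is polynomial in $g$, so the real Zariski closure of a straight group is straight. Recall that a Zariski closed group of real matrices is a Lie group with finitely many connected components.

\begin{lemma}\label{lem:lie}
Let $\Gamma$ be Zariski closed, with Lie algebra $\fa$ and identity component $\Gamma^\circ$ (in the usual topology). Then $\Gamma$ is straight if and only if $X$ and $X^2$ are linearly dependent for all $X\in\fa$. In that case, $\fa$ is a straight algebra and $\Gamma^\circ\subseteq\Gamma(\fa)$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ is straight. Apply \eqref{eq:dep} to $g=\exp(\tau X/r)$, divide the two matrices by $\tau$ and $\tau^2$, and let $\tau\to0$. This shows that $X$ and $X^2$ are dependent.

Conversely, suppose that they are always dependent. Then $\fa$ contains $XY+YX=(X+Y)^2-X^2-Y^2$ as well as $XY-YX$, so it is a straight algebra. We have $\exp X\in1+\R X$ and $\chi(\exp X)=e^{\lambda(X)}>0$. Since exponentials generate $\Gamma^\circ$, we get $\Gamma^\circ\subseteq\Gamma(\fa)$. Hence \eqref{eq:dep} holds with $r=[\Gamma:\Gamma^\circ]$.
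\end{proof}

\section{Upper Bound for Monotone Families of Paths}\label{sec:mono}

We now prove the combinatorial statement behind our upper bound. In this section, and in the lemmas of the next, graphs are layered (every edge joins one layer to the next) and have at most $n$ vertices and at most $n$ edges, where $n\geq2$. A \emph{family} is a set of paths with the same two endpoints, whose common length is a power of two. We write $u\leq v$ for the order along a path, and $P[u,v]$ for the $u$-$v$ subpath of $P$.

\begin{definition}
A family $\cF$ is \emph{$d$-monotone} if there are vectors $p(e)\in\R^d$ for the edges $e$, and vectors $z_v(P)\in\R^d$ for $P\in\cF$ and $v\in P$, with the following property. Extend $p$ additively to paths. Whenever $u\leq v\leq w$ are common vertices of $P,P'\in\cF$ and $P[u,w]\neq P'[u,w]$,
\begin{equation}\label{eq:mono}
\ip{z_v(P)-z_v(P')}{p(P[u,w])-p(P'[u,w])}>0 .
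\end{equation}
Let $N_d(n)$ be the largest size of a $d$-monotone family.
\end{definition}

For additive weights, $z_v(P)$ is a parameter for which $P$ is the unique optimum, and it does not depend on $v$. Here it may.

\begin{theorem}\label{thm:mono}
For fixed $d$, we have $N_d(n)\leq2^{O((\log n)^{d+1})}$.
\end{theorem}

For $\cG\subseteq\cF$, let $\cS_i(\cG)$ be the set of all subpaths of length $2^i$ of members of $\cG$. The key lemma finds a large subfamily with far fewer such subpaths. Its second step is a variant of the same-type lemma of B\'ar\'any and Valtr \cite{BV98}.

\begin{lemma}\label{lem:shrink}
Let $d\geq1$, let $\cG$ be a non-empty $d$-monotone family, and put $T=4n^2N_{d-1}(n)$. Suppose that $|\cS_i(\cG)|\leq K$, where $K\geq T$. Then some $\cG'\subseteq\cG$ satisfies
\[
|\cG'|\geq|\cG|/K^{\gamma}\qquad\text{and}\qquad|\cS_i(\cG')|\leq\sqrt{KT},
\]
where $\gamma$ depends only on $d$.
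\end{lemma}

\begin{proof}
Write $\cS=\cS_i(\cG)$, $N=|\cG|$ and $m=\lceil2\sqrt{K/T}\rceil$. If $N<2m^2$, a single path will do for $\cG'$. So assume that $N\geq2m^2$.

\emph{Step 1: Enclosing the parameters in polytopes.}
For $h\in\cS$ and $v\in h$, let $Z_v(h)=\{z_v(P):h\subseteq P\in\cG\}$. Let $\Delta$ consist of the standard basis vectors, their negatives, and all vectors $p(h[u,w])-p(h'[u,w])$, where $u\leq w$ are common vertices of $h,h'\in\cS$. Note that $\Delta=-\Delta$. Define the polytope
\[
C_v(h)=\Bigl\{z\in\R^d:\ \ip z\delta\leq\max_{z'\in Z_v(h)}\ip{z'}\delta\ \text{ for all }\delta\in\Delta\Bigr\}\ \supseteq\ Z_v(h).
\]
Each $\delta\in\Delta$ has the same maximum and minimum on $C_v(h)$ as on $Z_v(h)$. So \eqref{eq:mono} gives
\begin{equation}\label{eq:outer}
\ip{z-z'}{p(h[u,w])-p(h'[u,w])}>0\qquad\text{for all }z\in C_v(h),\ z'\in C_v(h'),
\end{equation}
whenever $u\leq v\leq w$ are common vertices and $h[u,w]\neq h'[u,w]$. There are at most $Kn$ polytopes, each with at most $|\Delta|^d$ vertices. Let $U$ be the set of all differences of two of these vertices. Then $1\leq|U|\leq K^{O(1)}$.

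\emph{Step 2: Choosing $m$ large subfamilies.}
Put $R=2m^2|U|$. For each non-zero $y\in U$, cut at quantiles of $\ip y{p(P)}$ to obtain at most $R$ hyperplanes normal to $y$, such that each open slab they determine (bounded or not) contains $p(P)$ for at most $N/R$ paths $P\in\cG$. The arrangement of all these hyperplanes has $F\leq K^{O(1)}$ relatively open faces, counting all dimensions.

Pick $P_1,\ldots,P_m\in\cG$ independently and uniformly. Let $\cG_a$ be the set of $P\in\cG$ for which $p(P)$ lies in the same face as $p(P_a)$. By union bounds, each of the following events has probability at most $1/4$:
\begin{itemize}
\item $|\cG_a|<N/(4mF)$ for some $a$;
\item $P_a=P_b$ for some $a\neq b$;
\item $p(P_a)$ and $p(P_b)$ lie in the same open slab, for some $a\neq b$ and some $y$.
\end{itemize}
Fix an outcome in which none occurs. Let $a\neq b$, and put $\xi=p(P_a)-p(P_b)$. Then $\xi\neq0$ by \eqref{eq:mono}, and
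\begin{equation}\label{eq:sametype}
\operatorname{sign}\ip y{p(P)-p(P')}=\operatorname{sign}\ip y\xi\qquad\text{for all }y\in U,\ P\in\cG_a,\ P'\in\cG_b.
\end{equation}

\emph{Step 3: Two subfamilies share few subpaths.}
Let $\cS_{ab}=\cS_i(\cG_a)\cap\cS_i(\cG_b)$, and suppose that $h,h'\in\cS_{ab}$ both contain $v$. Choose $P\in\cG_a$ containing $h$, and $P'\in\cG_b$ containing $h'$. Applying \eqref{eq:mono} to the \emph{entire} paths gives
\[
\ip{z_v(P)-z_v(P')}{p(P)-p(P')}\geq0 .
\]
So $\ip y{p(P)-p(P')}\geq0$ for some $y$ that is a vertex of $C_v(h)$ minus a vertex of $C_v(h')$. By \eqref{eq:sametype}, $\ip y\xi\geq0$. Therefore
\[
\max_{z\in C_v(h)}\ip z\xi\ \geq\ \min_{z\in C_v(h')}\ip z\xi .
\]
As this holds for all such $h$ and $h'$, a single hyperplane $\ip z\xi=c_v$ meets $C_v(h)$ for every $h\in\cS_{ab}$ through $v$. Choose a point $z_v(h)\in C_v(h)$ on this hyperplane.

Every difference $z_v(h)-z_v(h')$ is orthogonal to $\xi$. Hence the inequalities \eqref{eq:outer} for the chosen points survive when we project these points and the vectors $p(e)$ orthogonally onto $\xi^\perp$. The members of $\cS_{ab}$ with given endpoints thus form a $(d-1)$-monotone family. It follows that $|\cS_{ab}|\leq n^2N_{d-1}(n)=T/4$.

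\emph{Step 4: Averaging.}
By inclusion--exclusion, $K\geq\sum_a|\cS_i(\cG_a)|-\binom m2T/4$. So for some $a$,
\[
|\cS_i(\cG_a)|\leq\frac Km+\frac{(m-1)T}8\leq\sqrt{KT}.
\]
Take $\cG'=\cG_a$, which has at least $N/(4mF)\geq N/K^{O(1)}$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We use induction on $d$, starting from $N_0(n)=1$. Let $\cF$ be $d$-monotone, and let $T$ be as in Lemma~\ref{lem:shrink}. Initially $|\cS_0(\cF)|\leq n\leq T^2$. If a subfamily has at most $T^2$ subpaths of length $2^i$, then it has at most $T^4$ of length $2^{i+1}$. Two applications of the lemma reduce this bound to $T^{5/2}$ and then to $T^{7/4}\leq T^2$, while keeping at least a $T^{-8\gamma}$ fraction of the paths. After at most $\log n$ such rounds, the subpaths being counted are the paths themselves. Hence $|\cF|\leq T^{2+8\gamma\log n}$, that is,
\[
\log N_d(n)=O\bigl(\log n\cdot\log(nN_{d-1}(n))\bigr).\qedhere
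\]
\end{proof}

\section{Upper Bound for PGPP over Straight Groups}\label{sec:upper}

This section establishes the positive half of the dichotomy.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a fixed straight group, and let $D\leq k^2+k$ be the dimension of its Zariski closure. For every instance over $\Gamma$ with at most $n$ edges, $\Pi$ has at most $2^{O((\log n)^{D+3})}$ vertices. For $\Gamma=H_k$, it has at most $2^{O((\log n)^k)}$ vertices. The same bounds hold for $T_\Gamma(n)$.
\end{theorem}

We first record a sweeping argument, in the spirit of those used for additive weights \cite{G80,GR19,BFP22}.

\begin{fact}\label{fact:intervals}
Consider two lists of compact intervals, of lengths $n_1$ and $n_2$. If no point lies in more than $M$ intervals of either list, then at most $M(n_1+n_2)$ pairs, with one interval from each list, intersect.
\end{fact}

\begin{proof}
In an intersecting pair, one interval contains the left endpoint of the other.
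\end{proof}

\begin{lemma}\label{lem:sweep}
Let $\cF$ be a family and let $f:\cF\to\R$. Say that a path $h$ \emph{straddles} $c$ if it is a subpath of some $P,P'\in\cF$ with $f(P)\leq c\leq f(P')$. If, for every $c$, each family of paths straddling $c$ has size at most $M$, then $|\cF|\leq n(2nM)^{\log n}$.
\end{lemma}

\begin{proof}
Let $F_i$ be the largest number of members of $\cS_i(\cF)$ with the same endpoints, so $F_0\leq n$. The numbers straddled by a subpath form an interval, and the intervals of the two halves of a subpath intersect. Applying Fact~\ref{fact:intervals} for each middle vertex gives $F_{i+1}\leq2nMF_i$.
\end{proof}

Now let $\fa$ be a straight algebra, and take all weights from $\Gamma(\fa)$. A linear functional $\ell$ on $\fa$ \emph{exposes} a path $P$ if $\ell(g(P)-g(Q))>0$ for every other path $Q$ with the same endpoints. The functionals exposing $P$ form an open convex cone. Let $\ex(\fa,n)$ be the largest possible size of a family of exposed paths.

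Suppose that $\ell$ exposes an $s$-$t$ path $P$. Borrowing a term from optimal control, define the \emph{costate} at $v\in P$ to be the functional
\[
\mu_v(X)=\ell\bigl(g(P[s,v])\,X\,g(P[v,t])\bigr).
\]
If $P=P_1hP_2$, then $h$ is exposed by the \emph{inherited} functional $X\mapsto\ell(g(P_1)Xg(P_2))$. This functional gives the same costates as $\ell$ at the vertices of $h$.

The next lemma is where straightness is used: a single element of $\fa$ separates the costates of two competing paths.

\begin{lemma}\label{lem:exchange}
Let $P$ and $P'$ be exposed paths with the same endpoints, and with costates $\mu_v$ and $\mu'_v$. Let $u\leq v\leq w$ be common vertices. Then $\mu_v(X)<0<\mu'_v(X)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $P[v,w]\neq P'[v,w]$ and $1+X=g(P'[v,w])\,g(P[v,w])^{-1}$;
\item[(ii)] $P[u,v]\neq P'[u,v]$ and $1+X=g(P[u,v])^{-1}\,g(P'[u,v])$.
\end{enumerate}
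\end{lemma}

\begin{proof}
Let $a=g(P[s,v])$ and $b=g(P[v,t])$. Replacing the indicated subpath of $P$ by that of $P'$ gives a different path, with product $a(1+X)b$. Since $P$ is exposed, $\mu_v(X)=\ell(aXb)<0$. Exchanging the roles of $P$ and $P'$ gives $\mu'_v((1+X)^{-1}-1)<0$. By \eqref{eq:inverse}, this says that $\mu'_v(X)>0$.
\end{proof}

We next treat one basic case for each type in Lemma~\ref{lem:types}.

\begin{lemma}\label{lem:N}
If $\fa$ has type (N) and $\dim\fa^2\leq1$, then $\ex(\fa,n)\leq2N_d(n)$, where $d=\dim(\fa/\fa^2)$.
\end{lemma}

\begin{proof}
Take a family of exposed paths. If $\fa^2=\R Z$ with $Z\neq0$, we may choose the exposing functionals so that $\ell(Z)=\pm1$. So in any case, after discarding at most half the paths, they all agree on $\fa^2$ with one functional $\ell_0$. Since $\fa^3=0$, so do all their costates. Thus $z_v(P)=\mu_v-\ell_0$ is a functional on $\fa/\fa^2$.

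The map $g\mapsto(g-1)\bmod\fa^2$ is a homomorphism from $\Gamma(\fa)$ to the additive group $\fa/\fa^2$. Let $p(e)$ be the image of the weight of $e$. Lemma~\ref{lem:exchange} gives \eqref{eq:mono} for each of the segments $[u,v]$ and $[v,w]$ on which the two paths differ. Adding these inequalities shows that the family is $d$-monotone.
\end{proof}

\begin{lemma}\label{lem:E}
If $\fa$ has type (E) and $\dim\fb,\dim\fc\leq1$, then $\ex(\fa,n)\leq2^{O((\log n)^4)}$.
\end{lemma}

\begin{proof}
Enlarging $\fa$ if necessary, assume that it has a basis $E,B,C$. Call a functional \emph{positive} if it is positive on $B$ and $C$. We may negate $B$ or $C$, so up to a factor of $4$ it suffices to count paths exposed by positive functionals. For $a,b\in\Gamma(\fa)$, we have $aBb=\chi(a)B$ and $aCb=\chi(b)C$. So costates and inherited functionals are positive too.

Define the \emph{slope} $\rho_v=\mu_v(B)/\mu_v(C)$ and the \emph{height} $z_v=\mu_v(E)/\mu_v(C)$, and put $p(e)=\ln\chi(w_e)$. Along a path $P$,
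\begin{equation}\label{eq:slope}
\rho_w=\rho_v\exp\bigl(2p(P[v,w])\bigr).
\end{equation}
If two paths have equal slopes at $v$, then $\mu'_v/\mu'_v(C)-\mu_v/\mu_v(C)=(z'_v-z_v)\lambda$. In Lemma~\ref{lem:exchange}(i), $\lambda(X)$ has the sign of $p(P'[v,w])-p(P[v,w])$, and similarly in (ii). Therefore:
\begin{equation}\label{eq:vertical}
\text{if $P$ and $P'$ have equal slopes at $v$, then their heights satisfy \eqref{eq:mono} at $v$.}
\end{equation}

\emph{Step 1: Slopes prescribed at every vertex.}
Fix numbers $r_v$. Consider a family in which, for each member $h$ and each $v\in h$, some positive functional exposing $h$ has slope $r_v$ at $v$. The functional may depend on $v$. Let $z_v(h)$ be its height at $v$. By \eqref{eq:vertical}, the family is $1$-monotone, so it has at most $N_1(n)$ members.

\emph{Step 2: The slope prescribed at one endpoint.}
Let $\cF$ be a family of $s$-$t$ paths, exposed by positive functionals that all have the same slope at $s$. Put $f(P)=z_s(P)$. By \eqref{eq:vertical} at $s$ and by \eqref{eq:slope}, $f(P)\leq f(P')$ implies $\rho_v(P)\leq\rho_v(P')$ at every common vertex $v$. Given $c$, we can therefore choose numbers $r_v$ such that $\rho_v(P)\leq r_v\leq\rho_v(P')$ for all $P,P'$ through $v$ with $f(P)\leq c\leq f(P')$.

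A path $h$ that straddles $c$ inherits a functional from such a $P$ and another from such a $P'$. For each $v\in h$, a convex combination of the two has slope $r_v$ at $v$. By Step~1 and Lemma~\ref{lem:sweep},
\[
|\cF|\leq M:=n(2nN_1(n))^{\log n}\leq2^{O((\log n)^3)}.
\]
If the slope is prescribed at $t$ instead, the same argument works with $f(P)=-z_t(P)$.

\emph{Step 3: No slopes prescribed.}
Let $F_i$ be the largest size of a family of paths of length $2^i$ exposed by positive functionals. Consider such a family of length $2^{i+1}$, and fix its middle vertex $v$. To each first or second half, assign the smallest interval containing the slopes $\rho_v(P)$ of the members $P$ that use it. By convexity, this half is exposed by a positive functional with any given slope in that interval at $v$. By Step~2, Fact~\ref{fact:intervals} applies with the bound $M$. Thus $F_{i+1}\leq2nMF_i$, and $F_i\leq n(2nM)^{\log n}$ for all $i\leq\log n$.
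\end{proof}

\begin{lemma}\label{lem:all}
If $\fa$ is a straight algebra of dimension $D$, then $\ex(\fa,n)\leq2^{O((\log n)^{D+3})}$, with a constant depending only on $D$.
\end{lemma}

\begin{proof}
We use induction on $D$. If neither Lemma~\ref{lem:N} nor Lemma~\ref{lem:E} applies, choose independent elements $X_1,X_2$: both in $\fa^2$ for type (N), and both in $\fb$ or both in $\fc$ for type (E). For $a,b\in\Gamma(\fa)$, we then have $aX_jb=\kappa X_j$ for $j=1,2$, where $\kappa>0$ equals $1$, $\chi(a)$ or $\chi(b)$, respectively. So for each real $c$, the line spanned by $X_2-cX_1$ is an ideal on which $\lambda$ vanishes. The quotient $\fa_c$ is straight, and $\Gamma(\fa)$ maps into $\Gamma(\fa_c)$.

In a family of exposed paths, choose exposing functionals $\ell_P$ with $\ell_P(X_1)\neq0$, and keep the paths for which this number has the more common sign. Put $f(P)=\ell_P(X_2)/\ell_P(X_1)$. If $h$ straddles $c$, then a convex combination of two inherited functionals vanishes on $X_2-cX_1$. So $h$ is exposed over $\fa_c$. Lemma~\ref{lem:sweep} now gives
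\[
\ex(\fa,n)\leq2n\bigl(2n\max_c\ex(\fa_c,n)\bigr)^{\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace $\Gamma$ by its Zariski closure. By Lemma~\ref{lem:lie}, $\Gamma^\circ\subseteq\Gamma(\fa)$ for a straight algebra $\fa$ of dimension $D$. If $D=0$, then $\Gamma$ is finite and we are done.

Choose a finite set $\Lambda\ni1$ of representatives of the right cosets of $\Gamma^\circ$. Form a graph on $V(G)\times\Lambda$ as follows. For each edge $e=(u,v)$ and each $q\in\Lambda$, let $q'\in\Lambda$ satisfy $qw_e\in\Gamma^\circ q'$, and join $(u,q)$ to $(v,q')$ with weight $qw_e(q')^{-1}$. An $s$-$t$ path $P$ lifts to a path from $(s,1)$ to some $(t,q)$, with product $g(P)q^{-1}$. It therefore suffices to prove the bound for weights in $\Gamma(\fa)$.

Next, make the graph layered. Put the vertices in distinct layers in topological order, with the distance from source to target a power of two, and subdivide the edges, using the weight $1$ on the added ones. The new graph has size $O(n^2)$. Finally, perturb the weights generically in $\Gamma(\fa)$, which is open in $1+\fa$. Of two different $s$-$t$ paths, one has an edge that the other lacks, so their products become different. A sufficiently small perturbation does not decrease the number of vertices of $\Pi$. Each vertex now comes from an exposed path, and Lemma~\ref{lem:all} applies.

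For $H_k$, write the map \eqref{eq:heis} as $1+X_{u,\zeta}$. Then $X_{u,\zeta}X_{u',\zeta'}=X_{0,\Omega(u,u')}$. So $H_k=\Gamma(\fa)$ with $\fa$ of type (N), $\dim\fa=k$ and $\dim\fa^2=1$. Use Lemma~\ref{lem:N} and Theorem~\ref{thm:mono} with $d=k-1$.
\end{proof}

\begin{corollary}
Over a fixed straight group, GPP and PGPP on rational inputs can be solved in time $2^{(\log n)^{O(1)}}$ times a polynomial in the input length.
\end{corollary}

\begin{proof}
Let $\Pi_v$ be the polytope of the $s$-$v$ paths. For $v\neq s$, it is the convex hull of the sets $\Pi_uw_e$ over the edges $e=(u,v)$. Process the graph in topological order, keeping one path for each vertex of $\Pi_v$ and discarding the other candidates by linear programming. Theorem~\ref{thm:upper} bounds every list, and all path products have polynomial bit length.
\end{proof}

\section{Lower Bound and Hardness for Non-Straight Groups}\label{sec:curved}

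We turn to the negative half of the dichotomy. As in \cite{GVCR21}, let $G_n$ be the graph on vertices $s=v_0,v_1,\ldots,v_n=t$ with two parallel edges from each vertex to the next.

\begin{theorem}\label{thm:exp}
If $\Gamma$ is not straight, then for every $n\geq2$ there is an instance over $\Gamma$ on $G_n$ in which every table has at least $2^{n-1}$ paths.
\end{theorem}

\begin{proof}
Let $N=2^n$ and $r=(4N)!$, and choose $g\in\Gamma$ violating \eqref{eq:dep}. We find a power $f$ of $g$, and an affine map to the plane, such that the images of $1,f,\ldots,f^{N-1}$ have successive differences $\delta_0,\ldots,\delta_{N-2}$ with
\begin{equation}\label{eq:turn}
\det(\delta_i,\delta_j)>0\qquad\text{for all }i<j.
\end{equation}

Suppose first that some eigenvalue of $g^r$ is not a positive real. Then $g$ has an eigenvalue $\zeta_0$ such that $\zeta_0/|\zeta_0|$ has infinite order or order greater than $4N$. So some power $f$ of $g$ has an eigenvalue $\zeta$ with $0<\arg\zeta\leq\pi/(2N)$. Evaluation at $\zeta$ maps $\R[f]$ linearly to $\mathbb C$ and gives $\delta_j=\zeta^j(\zeta-1)$. This satisfies \eqref{eq:turn}.

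Otherwise, take $f=g^r$. The space $(f-1)\R[f]$ has dimension at least $2$. As a module generated by $f-1$, it has a quotient $\R[x]/((x-\alpha)(x-\beta))$ with $\alpha,\beta>0$. Mapping the points $f^j-1$ to this plane gives $\delta_j=x^j$. In the basis $1,x$, we have $\det(\delta_i,\delta_j)=(\alpha\beta)^i\sum_{l=0}^{j-i-1}\alpha^l\beta^{j-i-1-l}>0$.

By \eqref{eq:turn}, the image is a polygonal line that turns strictly left at each corner, through a total angle less than $\pi$. So all of $1,f,\ldots,f^{N-1}$ are vertices of their convex hull. They are the path products in $G_n$ when the two edges leaving $v_i$ have weights $1$ and $f^{2^i}$.

Matrices in $(f-1)\R[f]$ have zero last column. By Fact~\ref{fact:cyclic}, we can therefore choose $L$ such that $X\mapsto X\hat L$ is injective on this space. The $N$ vectors $f^j\hat L$ are then vertices of their convex hull. Each uniquely maximizes some row vector with non-zero last coordinate, which we may scale to $\pm\hat x_0$. Hence for one of the objectives $L$ and $-L$, at least $N/2$ paths are each the unique optimum for some $x_0$.
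\end{proof}

These weights can have very long descriptions, or be irrational. For hardness we need weights that can be computed efficiently.

\begin{theorem}
Let $\Gamma$ be the group of real points of an algebraic group of affine maps defined over $\Q$. If $\Gamma$ is not straight, then GPP over $\Gamma$ is $\NP$-hard, even on the graphs $G_n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lie}, $X$ and $X^2$ are independent for all $X$ in a non-empty open subset of the Lie algebra. A connected linear algebraic group over $\Q$ is unirational over $\Q$ \cite[Theorem 18.2]{B91}. So there is a dominant rational map $\Psi$, defined over $\Q$, from an affine space to the Zariski identity component. In characteristic zero, its differential is surjective at some rational point $y$. For a suitable rational direction $y'$, we obtain a curve in $\Gamma$,
\[
\psi(\tau)=\Psi(y)^{-1}\Psi(y+\tau y')=1+\tau X+\tau^2Y+\cdots,
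\]
whose entries are rational functions over $\Q$, and for which $X$ and $X^2$ are independent.

By Fact~\ref{fact:cyclic}, there is a rational $x_0$ such that $\hat x_0X$ and $\hat x_0X^2$ are independent. Both have last coordinate zero, so some rational $L$ satisfies $\hat x_0X\hat L=0$ and $\hat x_0X^2\hat L=-2$. All these choices depend only on $\Gamma$.

We reduce from \textsc{Partition} \cite{GJ79}, encoding signs by parallel edges as in \cite{GVCR21}. The input consists of positive integers $q_1,\ldots,q_n$, with sum $Q$, and the question is whether $\sum_i\sigma_iq_i=0$ for some $\sigma\in\{\pm1\}^n$. Give the $i$th pair of edges of $G_n$ the weights $\psi(\pm\varepsilon q_i)$. With $\tau_i=\sigma_i\varepsilon q_i$, the path product is
\[
1+\sum_i\tau_i\,X+\sum_{i<j}\tau_i\tau_j\,X^2+\sum_i\tau_i^2\,Y+O(\varepsilon^3Q^3).
\]
The error bound is uniform in $n$ when $\varepsilon Q$ is small. Indeed, the $j$th coefficient of $\psi$ has operator norm at most $K^j$ for a constant $K$, so the terms of degree $j$ in the product have total norm at most $(K\varepsilon Q)^j$. Since $\sum_i\tau_i^2$ does not depend on $\sigma$, the cost of the path is
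\[
\text{constant}-\varepsilon^2\Bigl(\sum_i\sigma_iq_i\Bigr)^2+O(\varepsilon^3Q^3).
\]
Take $\varepsilon=1/(K'Q^3)$ for a large enough integer constant $K'$. The error is then less than $\varepsilon^2/3$, so every optimal path minimizes $|\sum_i\sigma_iq_i|$.
\end{proof}

\section{Lower Bound for PGPP over Heisenberg Groups}\label{sec:hanoi}

Finally, we show that the exponent of $\log n$ in Theorem~\ref{thm:upper} must grow linearly with $k$ for the groups $H_k$.

\begin{theorem}\label{thm:hanoi}
Let $m,c\geq1$ be integers and let $n=(3^m-1)^c$. There is an instance over $H_{2c+3}$ on $G_n$ in which every table has at least $2^{m^c}$ paths. Consequently, $T_{H_k}(n)\geq2^{\Omega((\log n)^{(k-3)/2})}$ for every fixed odd $k\geq5$.
\end{theorem}

No element of $H_k$ has a curved orbit, but we will make long products trace out many points of a parabola. The order of the factors comes from a game modelled on the Tower of Hanoi. Additional dimensions play the role of the additional pegs in the Frame--Stewart strategy \cite{FS41}.

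Write the elements of $V_c=\R\times\R^c\times\R^c$ as $v=(\theta,a,b)$, and let $\theta(v)$ be the first coordinate. Put
\[
\omega(v,v')=a\cdot b'-b\cdot a',\qquad[w,v]=\theta(v)+\omega(w,v).
\]

\begin{definition}
A \emph{schedule} takes tokens $1,\ldots,M$ from $0\in V_c$ to $(1,0,0)$ by a sequence of moves. A move adds a vector $v$ with $\theta(v)>0$ to the position of one token $j$. It must be \emph{legal}: the current position $w_i$ of every token $i<j$ satisfies $[w_i,v]=0$. The \emph{gain} of the move is $[w_j,v]$. The \emph{width} of a token is $\sum_{\nu=1}^c\max|a_\nu|\cdot\max|b_\nu|$, where the maxima range over the positions it occupies.
\end{definition}

\begin{lemma}\label{lem:schedule}
Let $0<\eta\leq1/(4c)$. There is a schedule in $V_c$ with $m^c$ tokens and $(3^m-1)^c$ moves, in which every move has $\theta(v)\geq3^{-mc}$ and every token has width at most $2c\eta$.
\end{lemma}

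\begin{proof}
\emph{Base case $(c=1)$.} Let $\alpha_j=\eta^{m-j+1}$. To transport tokens $1,\ldots,j$ together from $(\theta,0,b)$ to $(\theta+2\tau,0,b')$, do nothing if $j=0$, and otherwise proceed recursively:
\begin{enumerate}
\item Transport tokens $1,\ldots,j-1$ to $(\theta+2\tau/3,\,0,\,\tau/\alpha_j)$.
\item Move token $j$ by $(\tau,\alpha_j,0)$.
\item Transport tokens $1,\ldots,j-1$ to $(\theta+4\tau/3,\,0,\,-\tau/\alpha_j)$.
\item Move token $j$ by $(\tau,-\alpha_j,b'-b)$.
\item Transport tokens $1,\ldots,j-1$ to $(\theta+2\tau,0,b')$.
\end{enumerate}
In both moves, $[w_i,v]=\tau-\tau=0$ for all $i<j$. The \emph{basic schedule} transports all $m$ tokens from $0$ to $(1,0,0)$. It has $3^m-1$ moves, and token $j$ moves with $\tau=3^{j-m}/2\geq3^{-m}$. Token $m$ always has $b=0$. A token $j<m$ always has $|a|\leq\alpha_j$ and $|b|\leq1/\alpha_{j+1}$. So every width is at most $\eta$.

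\emph{Induction step $(c>1)$.} Take the schedule in $V_{c-1}$ and replace each token $J$ by tokens $(J,1),\ldots,(J,m)$, ordering all pairs lexicographically. Between the old moves, these tokens sit at the position of $J$, with the two new coordinates equal to zero. Consider an old move of $J$ from $w$ to $w+v$, with gain $\gamma$. Replace it by a copy of the basic schedule on these $m$ tokens, in which the position $(\theta,a,b)\in V_1$ is represented by
\[
(w+\theta v;\ a,\ \gamma b)\in V_c .
\]
The last two entries are the new coordinates $a_c$ and $b_c$.

A basic move $v'=(\theta',a',b')$ of token $j$ becomes the move $\tilde v=(\theta'v;a',\gamma b')$. For a token $(I,i)$ with $I<J$, we get $[(w_I;0,0),\tilde v]=\theta'[w_I,v]=0$. For a token $(J,i)$ with basic position $w'_i=(\theta,a,b)$, we get
\begin{equation}\label{eq:gain}
[(w+\theta v;a,\gamma b),\tilde v]=\theta'\gamma+\gamma(ab'-ba')=\gamma\,[w'_i,v'],
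\end{equation}
which vanishes for $i<j$. So the new moves are legal.

The counts and the bound on $\theta$ are immediate. The old coordinates stay on the segments of the old trajectories, so their contribution to the width does not grow. Old widths are at most $1/2$, so $|\gamma|\leq\theta(v)+|\omega(w,w+v)|\leq2$. Thus the new coordinates add at most $2\eta$ to the width.
\end{proof}

From now on, let $M=m^c$, $n=(3^m-1)^c$ and $\tau=3^{-mc}$, and fix the schedule with $\eta=\tau/(16cn^2)$. Its $e$th move adds $v_e$ to token $j_e$. Let $I_i$ be the set of moves of token $i$. For \emph{scales} $\beta_1,\ldots,\beta_M>0$ and signs $\sigma\in\{\pm1\}^n$, put
\[
u_e=\sigma_e\beta_{j_e}v_e,\qquad\Theta=\sum_e\theta(u_e),\qquad\area=\sum_{e'<e}\omega(u_{e'},u_e),\qquad\Phi=\area+\Theta^2 .
\]
Call $\sigma$ \emph{consistent} if it takes a constant value $x_i$ on each $I_i$. In that case $\Theta=\sum_ix_i\beta_i$. The next lemma says that the consistent sign patterns lie on a parabola in the $(\Theta,\area)$ plane, and that all others lie below it.

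\begin{lemma}\label{lem:parabola}
Let $B=2+\sum_{e'<e}|\omega(v_{e'},v_e)|$ and $R=4B/\tau$. If $\beta_i\geq R\beta_{i+1}$ for all $i<M$, then $\Phi$ takes the same value $\Phi^*$ on all consistent $\sigma$, and a smaller value on every other $\sigma$.
\end{lemma}

\begin{proof}
Put $\vartheta_i=\sum_{e\in I_i}\sigma_e\theta(v_e)\in[-1,1]$. Then $\Phi=\sum_i\bigl(\beta_i^2\Phi_{ii}+\sum_{j>i}\beta_i\beta_j\Phi_{ij}\bigr)$, where
\begin{align*}
\Phi_{ii}&=\vartheta_i^2+\sum_{e',e\in I_i,\ e'<e}\sigma_{e'}\sigma_e\,\omega(v_{e'},v_e),\\
\Phi_{ij}&=2\vartheta_i\vartheta_j+\sum_{e\in I_j}\sigma_e\,\omega\Bigl(\sum_{e'\in I_i}\operatorname{sign}(e-e')\,\sigma_{e'}v_{e'},\ v_e\Bigr).
\end{align*}
Clearly $|\Phi_{ij}|\leq B$. For two moves of the same token, $|\omega(v_{e'},v_e)|$ is at most $8$ times its width, hence at most $\tau/n^2$. So $|\Phi_{ii}-\vartheta_i^2|\leq\tau/2$.

Suppose that $\sigma$ equals $x_i$ throughout $I_i$. Then $\vartheta_i=x_i$, and $\Phi_{ii}$ is a number $\kappa_i\geq1-\tau/2$ that does not depend on $x_i$. The inner sum in $\Phi_{ij}$ equals $x_i(2w_i-(1,0,0))$, where $w_i$ is the position of token $i$ during move $e$. Legality gives $\omega(w_i,v_e)=-\theta(v_e)$, and so $\Phi_{ij}=2x_i\vartheta_j-2x_i\vartheta_j=0$ for all $j>i$. The $i$th summand of $\Phi$ is therefore exactly $\beta_i^2\kappa_i$.

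If $\sigma$ is not constant on $I_i$, then $\vartheta_i^2\leq|\vartheta_i|\leq1-2\tau$, so $\Phi_{ii}\leq\kappa_i-\tau$. Also $\sum_{j>i}\beta_j\leq2\beta_i/R=\beta_i\tau/(2B)$. The $i$th summand is therefore at most $\beta_i^2(\kappa_i-\tau/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hanoi}]
Use coordinates $(\rho,\theta,a,b)$ on $\R^{2c+2}$, with $\Omega=\rho\theta'-\theta\rho'+\omega$. Fix scales as in Lemma~\ref{lem:parabola}. Give the $e$th pair of edges of $G_n$ the maps \eqref{eq:heis} with $u=\pm(0,\beta_{j_e}v_e)$ and $\zeta=0$, and let $L$ select the coordinate $z$. If $x_0$ has $\rho=2\xi$ and all other coordinates zero, then the path with signs $\sigma$ has cost
\[
\area+2\xi\Theta=\Phi+\xi^2-(\Theta-\xi)^2 .
\]
The $2^M$ numbers $\sum_ix_i\beta_i$ with $x\in\{\pm1\}^M$ are distinct. When $\xi$ is one of them, Lemma~\ref{lem:parabola} shows that the corresponding consistent path is the unique optimum. The last assertion follows by fixing $c=(k-3)/2$ and taking $m$ as large as the number of edges permits.
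\end{proof}

Two copies of this construction can compare two sums, which gives a hardness result.

\begin{theorem}
If $k$ is part of the input, then GPP over $H_k$ is $\NP$-hard, even on instances with $n$ edges and $k=O(\log n)$.
\end{theorem}

\begin{proof}
Pad a \textsc{Partition} instance with zeros to obtain integers $q_1,\ldots,q_M$ with $M=2^c$, $c\geq 1$, and sum $Q\geq1$. Use the schedule with $m=2$, which has $M^3$ moves. By \eqref{eq:gain} with $i=j$, gains multiply in the induction step. So each coordinate of a move is a product of at most $c$ coordinates and gains of basic moves, and the schedule can be computed in polynomial time.

The scales $\beta_i=Q(2R)^{M-i+1}$ and $\beta'_i=\beta_i+q_i$ both satisfy Lemma~\ref{lem:parabola}. Put the two resulting chains in series over $H_{4c+3}$, giving each its own $a$ and $b$ coordinates. In the first chain, place $2\theta(u_e)$ in the coordinate $\rho$ and zero in the coordinate $\theta$. In the second, use these two coordinates as before. At $x_0=0$, the cost of a path is
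\[
\area+\area'+2\Theta\Theta'=\Phi+\Phi'-(\Theta-\Theta')^2,
\]
where primes refer to the second chain. The optimum equals $\Phi^*+(\Phi')^*$ if and only if $\sum_ix_i\beta_i=\sum_ix'_i(\beta_i+q_i)$ for some $x,x'\in\{\pm1\}^M$. If $x\neq x'$, then $|\sum_i(x_i-x'_i)\beta_i|>Q$. So this equation holds precisely when $x=x'$ and $\sum_ix_iq_i=0$.
\end{proof}

\section{Conclusion \& Discussion}

Over any fixed group of affine maps, the worst-case table size is either at most quasi-polynomial or exponential, and the orbits of single elements determine which. In particular, whenever tables are not quasi-polynomial, exponential examples can already be built on $G_n$ from the powers of one map, chosen according to $n$.

Three questions remain open. The correct exponent of $\log n$ for $H_k$ lies between $(k-3)/2$ and $k$, and we have not determined it. We do not know whether a path of largest signed area in the plane can be found in polynomial time. Finally, Lemma~\ref{lem:exchange} uses inverses, so a classification of semigroups of affine maps would need a different argument.

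\end{document}
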